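# The Hamming Norm Is Complete for Support Problems in Multipass Turnstile Streams (Zeroing In Is Enough)

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cormode, Datar, Indyk, and Muthukrishnan proposed the Hamming norm, the number of items with nonzero count, as a basic operation on data streams. We prove that it is a complete operation. Take any problem on $n$ items whose answer depends only on which counts are nonzero, and any constant $0<\gamma\le 1$. Suppose that a randomized algorithm solves the problem in $r$ passes and $s\ge\log n$ bits on all streams of $n^{C/\gamma}$ insertions and deletions, where $C$ is a large enough constant and items may repeat. Then the problem can be solved with $O((rs)^{1+\gamma}\log^2 n)$ queries in $O(r\log n)$ rounds, where a query asks only whether the Hamming norm on a chosen set of items is zero. Conversely, each round of such queries can be answered in one pass. The same method applies to estimating, within $\epsilon n$, the Hamming distance to an arbitrary property $\mathcal P\subseteq\{1,\dots,U\}^n$, on polynomial-length streams whose counts may fall outside this range. There, $r$-pass streaming is equivalent to $r$-round tolerant property testing, up to factors of $r^2/\epsilon$ and $\log(nU)$ and a doubling of $\epsilon$. Both simulations add an arbitrarily small constant to the error probability, and neither bounds running time.

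**Index Terms**—Data stream analysis, Hamming norm, turnstile streams, group testing, property testing, lower bounds.

## 1 Introduction

A stream of insertions and deletions over $n$ items, or *turnstile stream*, defines a vector of counts $x\in\mathbb Z^n$. Its Hamming norm $|x|_H$ is the size of its support $\{i:x_i\ne0\}$. Cormode, Datar, Indyk, and Muthukrishnan [11] showed how to estimate this number in small space, by giving the items heavy-tailed random weights. They argued that it should be one of the basic operations that a stream system supports.

It is natural to ask what else such a system would need. An algorithm can add and subtract counts, work modulo primes, or remember the order of the updates. Any of these might reveal facts about the support that no small collection of Hamming norms could reveal.

We show that this does not happen, once a logarithmic factor in the number of passes is allowed. Even the weakest form of the operation suffices. A *zero test* names a set of items and learns one bit: whether the Hamming norm of $x$ on that set is zero.

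Our contributions are the following. Throughout, $s\geq \log n$.

1. **Completeness (Theorem 1).** Fix $0<\gamma\le1$. Consider a randomized $r$-pass, $s$-bit algorithm for a problem about the support, correct on streams of length $n^{O(1/\gamma)}$ with repeated items. It can be replaced by $O((rs)^{1+\gamma}\log^2n)$ zero tests in $O(r\log n)$ rounds. If it is correct on streams of length $n^{O(\log rs)}$, then $O(rs\log^2 n)$ tests suffice. The problem may be a decision, promise, approximation, or search problem. The algorithm need not be linear, and need not handle negative counts.

2. **Streaming versus sampling (Theorem 2).** Consider a problem that tolerates arbitrary changes to $\Delta$ of the counts. An $r$-pass, $s$-bit algorithm for it on polynomial-length streams can be replaced by reading $O(rsn/\Delta)$ counts. It can also be replaced by reading $O(r^2sn/\Delta)$ counts in only $r$ rounds. The factor $n/\Delta$ is the advantage that the Hamming norm sketch has over sampling, so that advantage is essentially the largest possible.

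3. **Consequences, for polynomial-length streams.**
   - Algorithms for the support of one stream extend to the set of items on which two streams differ, at essentially the cost in item 1.
   - Estimating the Hamming distance to a property within $\epsilon n$ is equivalent to tolerant testing, with passes corresponding to rounds.
   - For linear codes, one-pass space is characterized by a sampling rate at every distance scale.
   - Accurately estimating the matching size of a dynamic multigraph requires the product of passes and space to be nearly linear in the number of vertices.

The proof of completeness turns the method of [11] around. There, heavy-tailed weights are placed in the sketch so that a few items dominate each counter. Here, heavy-tailed multiplicities are placed in the *input*. We prove that a few items then dominate everything a small-space algorithm can observe, and that zero tests can find those items.

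Section 2 describes the two classes of problems, and Section 3 covers earlier work. Section 4 fixes the model. The simulations are in Section 5, their consequences are in Section 6, and Section 7 concludes.

## 2 Motivating the Two Classes of Problems

### 2.1 Questions About the Support

The support of a stream of database updates is the set of distinct values present. The support of a stream of network flows is the graph of hosts that have an open connection. One may ask for its size, its components, its distances, a large matching, or a coloring. None of these answers depends on how many parallel flows join two hosts. When two streams are compared, the support of their difference is the set of discrepancies, and the same questions can be asked of it.

Many algorithms for such questions proceed in passes. Each pass draws a few surviving items from sets that were chosen after the previous pass. Theorem 1 says that this style of algorithm is universal.

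### 2.2 Auditing a Stream Against Constraints

Let $\mathcal P$ be the set of consistent states of a system. An auditor wants to know

$$\operatorname{dist}(x,\mathcal P)=\min_{y\in\mathcal P}|x-y|_H,$$

the least number of counts that must be wrong. A faulty count can be wrong by any amount, which is why Hamming distance is the right measure. The Hamming norm is the case $\mathcal P=\{0\}$. Theorem 2 reduces the question of which audits are possible in small space to a question about sampling.

## 3 Prior Work

### 3.1 Hamming Norms and Zero Tests

Probabilistic counting [16] can be viewed as a collection of zero tests on random sets. The sketch of [11] allowed negative counts. Kane, Nelson, and Woodruff [22] improved its space, and Woodruff and Yang [27] gave a nearly matching lower bound. Sampling alone cannot estimate the number of distinct values [9].

Zero tests are the queries of group testing, and are also called OR queries. Assadi, Chakrabarty, and Khanna [5] compared them with linear measurements for particular problems. They showed that a spanning forest on $V$ vertices needs $\tilde\Omega(V^2)$ tests in one round, but only $\tilde O(V)$ in two. A one-pass sketch of size $\tilde O(V)$ was already known [2]. Theorem 1 shows that a few extra rounds nearly close the gap for every support problem.

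### 3.2 Normal Forms for Turnstile Algorithms

Li, Nguyen, and Woodruff [25] reduced one-pass algorithms on extremely long streams to linear sketches. Ai, Hu, Li, and Woodruff [3] extended this to strict streams and to several passes. Hosseini, Lovett, and Yaroslavtsev [18] treated short streams of modular updates, and Jiang, Liu, and Yu [19] treated integer streams of polynomial length. Kallaugher and Price [21] showed that some assumption on the streams is necessary.

Khanna, Padaki, Singal, and Waingarten [24] sharpened the one-pass reduction for scale-invariant problems, which include decision problems about the support. They used it to prove lower bounds for diameter. Bandekar, Sharma, and Velusamy [8] determined the one-pass space for satisfiability of Boolean constraints. These works use linear measurements as the normal form. Ours is the much weaker zero test, and our proof does not use their reductions.

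Several ideas below have earlier sources. Inserting random vectors and cancelling them later is the starting point of [3], [18], [25]. Lemma 2 is an almost-periodicity statement in the spirit of Croot and Sisask [12], proved by an entropy argument like that of Kaimanovich and Vershik [20]. Exposing random choices only when they matter follows the sampling lemmas of Clarkson [10] and of Karger, Klein, and Tarjan [23]. Hiding a shift with noise is standard in differential privacy [13].

### 3.3 Streaming and Property Testing

It is well known that query algorithms yield streaming algorithms; see Rudra and Uurtamo [26] and Fichtenberger and Peng [15]. Feigenbaum, Kannan, Strauss, and Viswanathan [14] showed that streaming testers and sampling testers are incomparable when the input is simply read once in order. Gopalan, Vadhan, and Zhou [17] related local testability of linear codes to $l_1$ embeddings. We know of no earlier converse for turnstile streams that holds for arbitrary properties.

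## 4 Preliminaries

### 4.1 Data Stream Model

An update adds $+1$ or $-1$ to one count, and all counts start at zero. A stream is *strict* if no count is ever negative.

An *$(r,s)$-algorithm* makes $r$ passes over the stream and has at most $2^s$ memory states. Its transitions are arbitrary. They may depend on the pass number, on fresh coins, and on a public random string that is not charged to its space. The output is determined by the final state and the coins. Its error is its largest failure probability on a fixed stream.

A *problem* assigns a set of acceptable answers to each final vector. It is a *support problem* if this set depends only on the support. A query algorithm works in *rounds*, and the queries of a round depend only on its coins and on the answers from earlier rounds.

Fix a constant $0<\delta<1$. Constants written $C$ or hidden in $O(\cdot)$ may depend on $\delta$ only. We write $\log$ for $\log_2$ and assume $s\ge\log n$. In the proofs we also assume $rs\le n$, since otherwise one may query every item separately. Put

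$$u=rs,\qquad \eta=\frac{\delta}{100r},\qquad \zeta=\eta^2 2^{-u},\qquad d=2u+\lceil\log(1/\eta)\rceil .$$

Both $d$ and $\log(1/\zeta)$ are $O(u)$.

### 4.2 Three Standard Facts

Write $X\approx_{\alpha,\beta}X'$ if $\Pr[X\in E]\le e^\alpha\Pr[X'\in E]+\beta$ for every event $E$, and also with $X$ and $X'$ exchanged. This relation is preserved by taking mixtures, and by applying the same randomized map to both sides. For $\alpha\le1$, a chain of at most $k$ relations $\approx_{\alpha/k,\,\beta/(3k)}$ implies $\approx_{\alpha,\beta}$.

**Fact 1.** *Let $M\ge1$ be an integer and $0<\alpha,\beta\le1/2$. Each of the following satisfies $\xi+c\approx_{\alpha,\beta}\xi$ for all integers $|c|\le M$:*

*(a) a suitable random integer $\xi$ with $0\le\xi\le O(M\alpha^{-1}\log(1/\beta))$;*

*(b) a binomial variable $\xi\sim\mathrm{Bin}(K,1/2)$, for any $K\ge CM^2\alpha^{-2}\log(1/\beta)$.*

**Proof.** It suffices to show that, outside a set of mass $\beta$, moving a point by at most $M$ changes its probability by a factor of at most $e^\alpha$.

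For (a), let $J=M+\lceil M\alpha^{-1}\ln(2/\beta)\rceil$, and take $\Pr[\xi=j]$ proportional to $e^{-\alpha|j-J|/M}$ on $\{0,\dots,2J\}$. The only exceptions are the $M$ points at each end. Their mass is at most $2e^{-\alpha(J-M)/M}\le\beta$.

For (b), all but $\beta$ of the mass is within $D=\sqrt{K\ln(2/\beta)}$ of $K/2$. Within $D+M$ of $K/2$, consecutive probabilities have ratio $\exp(O((D+M)/K))\le e^{\alpha/M}$. □

**Fact 2.** *Independent trials with success probabilities $\epsilon_i$ are exposed one at a time, in an adaptive order, until we choose to stop. Let $X$ be the number of successes exposed, and let $W$ be the sum of $\epsilon_i$ over the failures exposed. Then $\Pr[W>2X+2\log(1/\beta)]\le\beta$.*

**Proof.** For $0\le\epsilon\le1$ we have $(1-\epsilon)e^{\epsilon/2}\le(1-\epsilon)/(1-\epsilon/2)\le1-\epsilon/2$. So $e^{W/2}2^{-X}$ is a supermartingale starting at 1. Apply Markov's inequality. □

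**Fact 3.** *Let a set $Q$ contain an unknown number $k$ of support items. With probability $1-\delta/(100n)$, they can all be listed by $O((k+\log n)\log n)$ zero tests in two rounds.*

**Proof.** In the first round, test $Q$ itself, which settles the case $k=0$. For each $0\le j\le\lceil\log n\rceil+2$, also test $O(\log n)$ random subsets of $Q$ of density $2^{-j}$. These estimate every $(1-2^{-j})^k$ within $0.01$. For the least $j$ whose estimate is at least $1/2$, the number $K=2^j$ satisfies $k\le K\le8k$.

In the second round, test $O(K\log n)$ random subsets of density $1/(2K)$, and discard all members of subsets that test zero. Each test discards a given item outside the support with probability at least $1/(4K)$. □

## 5 Our Simulation

Fix an $(r,s)$-algorithm. We first hide its input inside a long random stream. We then show that the algorithm is nearly blind to many directions in which the input could move. Finally, we use those directions to move almost all of the input onto a few noisy coordinates, where it is absorbed.

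The construction has two parameters: $h\in\{2,r+1\}$, and an integer $M\ge1$ that bounds the size of the moves.

### 5.1 Padding the Stream

Choose $N$ so that Fact 1(b) applies to every $K\ge N/4$ with parameters $(M,\eta/n,\zeta/(6n))$, and so that $e^{-N/8}\le\zeta/(6n)$. Then choose $m$ so that, with $k=Nm+1$,

$$\frac{Nn\ln(m+2)}{m+1}\le\frac\eta8,\qquad k\ge\frac{\ln(2^u/\eta)}{\eta^2}. \tag{1}$$

All of these numbers can be taken polynomial in $nM$.

Let $Y$ be a random integer vector. Independently, draw uniform vectors $z_1,\dots,z_{hk}\in\{0,1\}^n$, and let $Z$ be their sum. Segment $j$ of the *padded stream for $Y$* inserts $z_j$. A final *closing segment* adds $Y-Z$, using $\|Y-Z\|_1$ updates in a fixed order. The stream has final vector $Y$ and length at most $2hkn+\|Y\|_1$. It is strict if $Y\ge0$.

Divide the first $hk$ segments into $h$ consecutive *groups* of $k$. A *turn* is one pass over one group, where the turn of the last group also includes the closing segment. Divide the $rh$ turns into consecutive *windows* of $h-1$ turns, numbered $0,1,\dots,w$. Thus

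$$w=2r-1\ \text{ if }h=2,\qquad w=r\ \text{ if }h=r+1.$$

In each window exactly one group has no turn, and we call it *idle*. Window 0 does not contain the closing segment, so it does not depend on $Y$.

Give the algorithm a separate tape of fresh coins for each segment in each pass, and fix all its coins. The *transcript* lists the memory state at the end of every segment in every pass. Let $\pi_t$ be the part of the transcript before window $t$.

For a possible value $\pi$ of $\pi_t$, let $A_j(\pi)\subseteq\{0,1\}^n$ be the set of values of $z_j$ consistent with all passages through segment $j$ recorded in $\pi$. Define $D(\pi)\subseteq\mathbb Z^n$ likewise for the closing segment. Then $\pi_t=\pi$ exactly when every $z_j\in A_j(\pi)$ and $Y-Z\in D(\pi)$.

Let $\mu_\pi$ be the distribution under which the $z_j$ are independent and uniform on the sets $A_j(\pi)$. We have $\Pr[\pi_t=\pi]=\phi(\pi)F_Y(\pi)$, where

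$$\phi(\pi)=\prod_j\frac{|A_j(\pi)|}{2^n},\qquad F_Y(\pi)=\Pr_{Y,\;z\sim\mu_\pi}[\,Y-Z\in D(\pi)\,].$$

We will use the following observation several times.

> **(∗)** Once the $z_j$ are fixed, the transcript is determined by the $r$ states at the end of the closing segment. It therefore belongs to a list of at most $2^u$ candidates, and this list does not depend on $Y$.

In particular $\sum_\pi\phi(\pi)\le2^u$. Hence, for every $t$ and every $Y$,

$$\Pr\big[F_Y(\pi_t)<\eta2^{-u}\big]\le\eta. \tag{2}$$

### 5.2 Periods

In each group, choose one *reference* segment and split the others into $N$ *bundles* of size $m$. This *layout* is uniformly random and independent of everything else. For a set $G$ of segments, write $Z_G=\sum_{j\in G}z_j$.

**Definition 1.** *A vector $v\in\{-1,0,1\}^n$ is a* period *of window $t\ge1$ if, under $\mu_{\pi_t}$, the total variation distance between $Z_G$ and $Z_G+v$ is at most $1/2$ for every bundle $G$ of the idle group. Let $P_t$ be the set of periods.*

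*A set $B$ of items* covers *item $i$ in window $t$ if $i\in B$, or if some $v\in P_t$ has $v_i=1$ and is zero outside $B\cup\{i\}$.*

The set $P_t$ contains 0 and is closed under negation. It can be computed from $\pi_t$ and the layout, without knowing $Y$. Any superset of a set that covers $i$ also covers $i$.

**Lemma 1.** *Let $g$ be the idle group of window $t$. Let $v_1,\dots,v_n\in P_t$, and let $c_1,\dots,c_n$ be integers of magnitude at most $M$. Then, under $\mu_{\pi_t}$,*

$$Z_g+\sum_i c_iv_i\approx_{\eta,\zeta}Z_g .$$

**Proof.** By chaining, it suffices to prove $Z_g+cv\approx_{\eta/n,\,\zeta/(3n)}Z_g$ for one period $v$ and $|c|\le M$.

Let $p$ be the distribution of $Z_G$ for a bundle $G$, and put $p_0(y)=\min\{p(y),p(y+v)\}$. The measure $p_0$ has mass at least $1/2$, and $p(y)\ge(p_0(y)+p_0(y-v))/2$ for all $y$. So we can write

$$Z_G=X_G+I_G\,\xi_G\,v,$$

where $I_G$ is a bit with $\Pr[I_G=1]\ge1/2$, and $\xi_G$ is a fair bit independent of $(X_G,I_G)$. Different bundles are independent.

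Condition on the reference vector and on all the pairs $(X_G,I_G)$. Then $Z_g$ is a constant plus $\xi v$, with $\xi\sim\mathrm{Bin}(\sum_GI_G,1/2)$. By Hoeffding's inequality, $\sum_G I_G\ge N/4$ except with probability $e^{-N/8}$. Fact 1(b) completes the proof. □

The next lemma shows that periods are plentiful. Call a sequence of items *free* if each of its items, in at least one window, is not covered by the set of its predecessors.

**Lemma 2.** *With probability at least $1-7r\eta$, every free sequence has length at most $hd$.*

**Proof.** We may condition on $Y=y$. Fix a window $t\ge 1$ and a value $\pi$ of $\pi_t$, and let $*$ be the reference segment of the idle group. For $e\in\{0,1\}^n$ put

$$\kappa(e)=\sum_G \mathrm{KL}(Z_G+e\,\|\,Z_G+z_*).$$

The sum is over the bundles of the idle group, distributions are taken under $\mu_\pi$, and divergences are in nats. Call $e$ *good for $t$* if $\kappa(e)\le1/8$. By Pinsker's inequality, each $Z_G+e$ is then within total variation distance $1/4$ of $Z_G+z_*$. Hence the difference of two good vectors is a period.

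*Step 1: $z_*$ is usually good under $\mu_\pi$.* For any set $J$ of $m+1$ segments, independence gives

$$\sum_{j\in J}I(z_j;Z_J)\le H(Z_J)\le n\ln(m+2).$$

Also $\mathbb E\,\kappa(z_*)=\sum_GI(z_*;Z_{G\cup\{*\}})$. Given the set $G\cup\{*\}$, the reference is a uniform member of it. Averaging over the layout and using (1), we get $\mathbb E\,\kappa(z_*)\le\eta/8$. So $z_*$ fails to be good with probability at most $\eta$.

*Step 2: $z_*$ is usually good in the actual run.* Given $\pi_t=\pi$, the actual distribution of the $z_j$ is $\mu_\pi$ conditioned on an event of probability $F_y(\pi)$. Suppose that $F_y(\pi)\ge\eta2^{-u}$. The divergence of this distribution from $\mu_\pi$ is then at most $\ln(2^u/\eta)$.

Since $\mu_\pi$ is a product, the divergences of the marginals sum to at most the same quantity. By Pinsker's inequality and (1), the marginal of a uniformly chosen segment of the group is on average within $\eta$ of its marginal under $\mu_\pi$. The layout is independent of the run. Combining this with (2) and Step 1, the actual $z_*$ is good for $t$ with probability at least $1-3\eta$.

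*Step 3: many vectors are good.* For a group $g$, let $\Gamma_g$ be the set of vectors that are good for all windows $t\geq1$ in which $g$ is idle. This set is determined by the transcript and the layout.

Fix the layout and all the $z_j$ except the reference vector $z_*$ of $g$. The transcript is now determined by the states at the ends of the reference and closing segments. So there are at most $2^{2u}$ candidates for $\Gamma_g$. Since $z_*$ is uniform,

$$\Pr\big[z_*\in\Gamma_g\text{ and }|\Gamma_g|<2^{n-d}\big]\le2^{2u-d}\le\eta .$$

Together with Step 2, this shows that $|\Gamma_g|\ge2^{n-d}$ for all $g$, except with probability $(3w+h)\eta\le7r\eta$.

*Step 4: pigeonhole.* Suppose that this event holds and that a free sequence has more than $hd$ items. The items are distinct. Assign to each one a window in which its predecessors do not cover it. For some group $g$, a set $B$ of more than $d$ items is assigned windows in which $g$ is idle.

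Since $|\Gamma_g|>2^{n-|B|}$, two distinct vectors of $\Gamma_g$ agree outside $B$. Their difference $v$ is a period of all these windows. Let $i$ be the last item of the sequence with $v_i\ne0$, and choose the sign of $v$ so that $v_i=1$. Then the predecessors of $i$ cover it in its assigned window, which is a contradiction. □

### 5.3 Replaying the Algorithm

**Definition 2.** *A random vector $Y'$ is a* stand-in *for $Y$ in window $t$ if there are $v_1,\dots,v_n\in P_t$ and integer-valued functions $c_i$ with $|c_i(Y)|\le M$ such that*

$$Y-\sum_ic_i(Y)\,v_i\approx_{\eta,\zeta}Y'.$$

Here $P_t$ is treated as a fixed set, and $Y$ has its original distribution, not conditioned on $\pi_t$.

**Lemma 3.** *Fix the layout and $\pi_t=\pi$. Suppose that $Y'$ is a stand-in for $Y$ and that $F_Y(\pi)\ge\eta2^{-u}$. Then $\pi$ has positive probability for the padded stream of $Y'$. Moreover, given $\pi$, the distributions of the transcript of window $t$ under $Y$ and under $Y'$ are within total variation distance $10\eta$.*

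**Proof.** Let $E$ be a set of transcripts of window $t$. Draw $Y$ and, independently, $z\sim\mu_\pi$. Let $F_Y(\pi,E)$ be the probability that $Y-Z\in D(\pi)$ and that the algorithm, resumed from the last state of $\pi$, produces a window in $E$. The conditional probability of $E$ given $\pi$ is $F_Y(\pi,E)/F_Y(\pi)$.

The idle group $g$ is not read during the window. So the event just described is a function of $Y-Z_g$ and of the $z_j$ outside $g$, which are independent of $Y-Z_g$. Put $Y''=Y-\sum_i c_i(Y)v_i$. Lemma 1, applied for each value of $Y$, and Definition 2 give

$$Y-Z_g\approx_{\eta,\zeta}Y''-Z_g\approx_{\eta,\zeta}Y'-Z_g .$$

Therefore $F_Y(\pi,E)\le e^{2\eta}F_{Y'}(\pi,E)+3\zeta$, and the same holds with $Y$ and $Y'$ exchanged.

We have $\zeta\le\eta F_Y(\pi)$. Taking $E$ to be everything gives $0<F_{Y'}(\pi)\le e^{5\eta}F_Y(\pi)$. So, for every $E$,

$$\frac{F_{Y'}(\pi,E)}{F_{Y'}(\pi)}\ge e^{-7\eta}\left(\frac{F_Y(\pi,E)}{F_Y(\pi)}-3\eta\right)\ge\frac{F_Y(\pi,E)}{F_Y(\pi)}-10\eta .\qquad\square$$

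Now let $x$ be an unknown input, and let $\lambda$ be a further independent random choice. We will define a random vector $Y$ whose distribution is determined by $x$ and $\lambda$. A *selector* knows $\lambda$ and receives $P_1,\dots,P_w$ one at a time. After receiving $P_t$, it queries $x$ and then either names a distribution $Y'_t$ or gives up. Fig. 1 turns a selector into a query algorithm.

```
draw the algorithm's coins, the layout, and λ
draw the transcript of window 0
for t = 1 to w do
    compute P_t from the transcript so far
    give P_t to the selector, and receive Y'_t
    draw the transcript of window t as it is distributed for
        the padded stream of Y'_t, given the transcript so far
    (fail if the selector gives up or this distribution is undefined)
return the algorithm's output
```
Fig. 1. Replaying a streaming algorithm with queries.

In the *real run*, the streaming algorithm reads the padded stream of $Y$, and the selector is given the resulting sets $P_t$.

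**Lemma 4.** *Suppose that in the real run, with probability at least $1-\theta$, the selector never gives up and each $Y'_t$ is a stand-in for $Y$ given $\lambda$. Then the output of Fig. 1 is within total variation distance $\theta+22r\eta$ of the output of the real run.*

**Proof.** Use the same coins, layout, $\lambda$, and window 0 in both runs. While the transcripts agree, the selector behaves identically in both, and we couple the next window optimally.

A first disagreement, in window $t$, requires one of three events: the selector fails in the real run, the event in (2) occurs, or the coupling of Lemma 3 fails. The total probability is at most $\theta+w(\eta+10\eta)$. □

### 5.4 Zeroing In on the Support

Let $S$ be the support of $x$. Take $h=2$ and an integer $b$ with $2\le b\le u$. Put $\ell=\lceil\log n/\log b\rceil$.

The choice $\lambda$ gives each item an independent *level* $a\in\{0,\dots,\ell\}$, with probability proportional to $b^{-a}$. Let $S_a$ be the set of support items of level $a$. Items of higher level will receive much larger multiplicities.

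The selector is shown in Fig. 2. It keeps *listed* items $L_a\subseteq S_a$ and *anchors* $B_a\subseteq L_a$. These sets start empty and persist from one window to the next. Write $B_{\ge c}=\bigcup_{a\ge c}B_a$, so that $B_{\ge\ell+1}=\emptyset$, and write $L=\bigcup_aL_a$.

```
on receiving P_t:
for a = ℓ downto 0 do
    Q = the items of level a, outside L_a, not covered by B_{≥a+1}
    list the support items in Q, and add them to L_a
    for each i in L_a, in increasing order, do
        if B_{≥a} does not cover i then add i to B_a
return Y'_t = the vector Y with all coordinates outside L set to 0
```
Fig. 2. The selector for support problems.

For now we treat listing as an exact operation. For $0\le a<c\le\ell+1$, let $W_{a,c}$ be the number of items of $S_a$ that, at the end of at least one execution of Fig. 2, are not covered by $B_{\ge c}$ in the current window.

**Lemma 5.** *There is an integer constant $C_1$, independent of $M$ and of the distribution of $Y$, such that in the real run, with probability at least $1-9r\eta$,*

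$$|B_a|\le2d\ \text{ for all }a,\qquad W_{a,c}\le C_1u\,b^{\,c-a}\ \text{ for all }a<c. \tag{3}$$

**Proof.** The items of $B_a$, in order of insertion, form a free sequence. So Lemma 2 gives the first bound, except with probability $7r\eta$.

Next take $c=\ell+1$. We have $W_{a,c}\le|S_a|$ and $\mathbb E|S_a|\le b^{\ell-a}$. By Markov's inequality, except with probability $\eta$, every $|S_a|$ is at most $(\ell+1)b^{\ell-a}/\eta=O(ub^{\ell-a})$.

Now take $a<c\le\ell$, and suppose first that $P_1,\dots,P_w$ are fixed in advance. Condition on the set $S_a\cup S_c$ and on the levels of all other items. This determines how $B_{\ge c+1}$ evolves. Each item of $S_a\cup S_c$ independently has level $c$ with probability

$$\epsilon=\frac{b^{-c}}{b^{-a}+b^{-c}}\ge\tfrac12 b^{\,a-c}.$$

In each window, scan $S_a\cup S_c$ in increasing order. When an unexposed item is not covered by the current $B_{\ge c}$, expose its level. If the level is $c$, add the item to $B_c$.

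This builds the same $B_c$ as Fig. 2, because the unlisted items of $S_c$ are covered by $B_{\ge c+1}$ and are skipped by the scan. An item counted by $W_{a,c}$ is uncovered at the end of some scan. It was therefore uncovered when that scan reached it, and so it has been exposed. By Fact 2, except with probability $\beta$,

$$\epsilon W_{a,c}\le2|B_c|+2\log(1/\beta).$$

In the real run the periods do depend on $\lambda$. However, by (∗), once the coins, the layout, and the $z_j$ are fixed, the sequence of periods is one of at most $2^u$ candidates that do not depend on $\lambda$. Take $\beta=\eta2^{-u}/(\ell+1)^2$, and apply a union bound over the candidates and the pairs $(a,c)$. Since $|B_c|\le2d$ and $\log(1/\beta)=O(u)$, the claim follows. □

**The multiplicities.** Let $\nu=2d(\ell+1)=O(u^2)$. Let $\Lambda=C_2u^7\geq 2b$, for a large integer constant $C_2$. Given $\lambda$, the coordinates of $Y$ are independent and are defined as follows.

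- Outside $S$, put $Y_i=0$.
- On $S_0$, put $Y_i=1$.
- On $S_c$ with $c\ge1$, put $Y_i=1+\xi_i$. Here $\xi_i$ comes from Fact 1(a), with shift bound $M_c=2C_1ub^2\Lambda^{c-1}$ and parameters $\alpha=\eta/\nu$ and $\beta=\zeta/(3\nu)$.

Since $b\le u$, the range of $\xi_i$ is

$$O\big(M_c\cdot(\nu/\eta)\cdot\log(3\nu/\zeta)\big)=O(u^7)\,\Lambda^{c-1}.$$

So we can choose $C_2$ to make $1\le Y_i\le\Lambda^c$ on $S_c$. Finally, set $M=\Lambda^\ell$.

The vector $Y$ has support exactly $S$. The distribution $Y'_t$ depends only on $\lambda$ and $L$, so the selector knows it.

**Lemma 6.** *If (3) holds, then every $Y'_t$ is a stand-in for $Y$.*

**Proof.** Consider the sets at the end of the execution for window $t$. An unlisted item $i\in S_a$ is covered by $B_{\ge a+1}$, since otherwise it would have been listed. Let $c(i)>a$ be the *largest* $c\le\ell+1$ for which $B_{\ge c}$ covers $i$. As $i$ is not an anchor, this is witnessed by a period $v_i$. Then

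$$Y-\sum_{i\in S\setminus L}Y_i\,v_i=Y'_t+f,$$

where $f$ is zero outside the anchors and is a function of the unlisted coordinates of $Y$. The coefficients $Y_i$ are at most $M$.

Let $j$ be an anchor of level $c$, and suppose that $v_i$ is nonzero at $j$, where $i\in S_a\setminus L$. Then $a<c(i)\le c$. By the choice of $c(i)$, the set $B_{\ge c+1}$ does not cover $i$. Hence $f_j=0$ if $c=0$, and otherwise

$$|f_j|\le\sum_{a<c}W_{a,c+1}\Lambda^a\le C_1u\sum_{a<c}b^{\,c+1-a}\Lambda^a\le2C_1ub^2\Lambda^{c-1}=M_c .$$

Condition on the unlisted coordinates. This fixes $f$ and does not change the distribution of $Y'_t$. There are at most $\nu$ anchors. Applying Fact 1(a) to them one at a time gives $Y'_t+f\approx_{\eta,\zeta}Y'_t$. □

We can now prove the main theorem.

**Theorem 1.** *Let $s\ge\log n$, and let $2\le b\le rs$ be an integer. Suppose that an $(r,s)$-algorithm solves a support problem with error $\epsilon_0$ on all strict streams of length at most $n^{C\log(rs)/\log b}$. Then the problem can be solved, for every $x$, with error $\epsilon_0+\delta$, by*

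$$O(b\,rs\,\ell\log n)\ \text{ zero tests in }\ O(r\ell)\ \text{ rounds},\qquad \ell=\lceil\log n/\log b\rceil .$$

*In particular:*

*(a) for $0<\gamma\le1$, correctness on length $n^{C/\gamma}$ gives $O((rs)^{1+\gamma}\log^2n)$ tests in $O(r\log n)$ rounds;*

*(b) correctness on length $n^{C\log(rs)}$ gives $O(rs\log^2n)$ tests in $O(r\log n)$ rounds.*

**Proof.** The padded stream of $Y$ is strict, has support $S$, and is independent of the algorithm's coins. Its length is $(n\Lambda^\ell)^{O(1)}=n^{O(\log u/\log b)}$. So the real run gives an acceptable answer with probability at least $1-\epsilon_0$.

Every item of $L_a$ is counted by $W_{a,a+1}$. Thus (3) implies $|L_a|\le C_1bu$, and we let the selector give up if this bound is exceeded. By Lemmas 4, 5, and 6, the error of Fig. 1 is at most $\epsilon_0+31r\eta$.

There are $w(\ell+1)\le6n$ listing operations. We implement each of them by Fact 3, which adds at most $\delta/10$ to the error. A successful run uses $O(r\ell)$ rounds and

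$$O\big((\ell bu+r\ell\log n)\log n\big)=O(bu\ell\log n)$$

tests. We stop any run that would exceed this number. For (a) take $b=\lceil u^\gamma\rceil$, and for (b) take $b=2$. □

When $s=n^{\Omega(1)}$, as for graph algorithms with near-linear space, and $\gamma$ is constant, part (a) uses only $O(r)$ rounds.

### 5.5 Problems That Tolerate Hamming Error

If the problem allows some counts to be corrupted, then the anchors can be planted, and need not be found. A *read* returns one count $x_i$.

**Theorem 2.** *Let $s\ge\log n$, let $U\ge1$ be an integer, and let $0<\Delta\le n$. Suppose that an $(r,s)$-algorithm solves a problem with error $\epsilon_0$ on all streams of length at most $(nU)^C$. Then there is a query algorithm that, for every $x\in\{-U,\dots,U\}^n$, with probability at least $1-\epsilon_0-\delta$, returns an answer acceptable for some $y\in\mathbb Z^n$ with $|y-x|_H\le\Delta$. It can be chosen to meet any one of these bounds:*

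*(a) $O(rsn/\Delta)$ reads in $2r-1$ rounds;*

*(b) $O(r^2sn/\Delta)$ reads in $r$ rounds;*

*(c) if $r=1$, one round in which every item is read with probability $O(s/\Delta)$.*

*If the algorithm is correct only on strict streams, the same holds for $x\ge0$.*

**Proof.** Choose rates $\epsilon_i\in[0,1]$ with $\sum_i\epsilon_i\le\delta\Delta/2$. The choice $\lambda$ is a set $R$ containing each $i$ independently with probability $\epsilon_i$. Then $|R|\le\Delta$ except with probability $\delta/2$.

Put $Y=x+\xi$, where $\xi$ is zero outside $R$. On $R$, its coordinates are independent and come from Fact 1(a) with parameters $(nU,\eta/n,\zeta/(3n))$. Take $M=U$. The padded stream has length $(nU)^{O(1)}$, and is strict if $x\ge0$.

The selector keeps sets $T$ and $B$, which start empty. On receiving $P_t$ it scans the items in order. If $i\notin T$ and $B$ does not cover $i$, it adds $i$ to $B$ when $i\in R$, and to $T$ otherwise. It then reads the new items of $T$ in one round. It returns $Y'_t=x_T+\xi$, where $x_T$ equals $x$ on $T$ and zero elsewhere.

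Each $i\notin T\cup B$ is covered by $B$, through some period $v_i$. Hence

$$Y-\sum_{i\notin T\cup B}x_iv_i=Y'_t+f,$$

where $f$ is a fixed vector supported on $B\subseteq R$ with $\|f\|_\infty\le nU$. By Fact 1(a), $Y'_t$ is a stand-in.

The items of $B$ form a free sequence. So in the real run $|B|\le hd$, except with probability $7r\eta$. For fixed periods, the selector exposes membership in $R$ one item at a time, with successes $B$ and failures $T$. Apply Fact 2 with $\beta=\eta2^{-u}$ to each candidate in (∗). Except with a further probability $\eta$,

$$\sum_{i\in T}\epsilon_i\le2hd+2\log(2^u/\eta)=O(hu). \tag{4}$$

Let the selector give up, before reading, if (4) would fail. By Lemma 4 the total error is at most $\epsilon_0+\delta/2+30r\eta\le\epsilon_0+\delta$.

With $\epsilon_i=\delta\Delta/(2n)$, the bound (4) gives $|T|=O(hun/\Delta)$. Taking $h=2$ proves (a), and taking $h=r+1$ proves (b).

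For (c), let $\omega$ be any probability vector on the items, and take $\epsilon_i=\min\{1,\delta\Delta\omega_i/2\}$. An item with $\epsilon_i=1$ lies in $R$ and is never read. So (4) gives $\sum_i\omega_i\Pr[i\text{ is read}]=O(s/\Delta)$. With one round, these probabilities do not depend on $x$. The algorithms that meet the error guarantee are closed under mixtures, so their vectors of read probabilities form a convex set. By the minimax theorem, one of these vectors has every entry $O(s/\Delta)$. □

## 6 Consequences

### 6.1 From One Stream to the Difference of Two

The sketch of [11] was needed because probabilistic counting breaks down on negative counts. The next result makes the corresponding repair for every support problem, at the cost of more passes.

**Corollary 1.** *Under the hypothesis of Theorem 1(a), the problem can be solved with error $\epsilon_0+2\delta$ in $O(r\log n)$ passes and*

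$$O\big((rs)^{1+\gamma}\log^2n\,(\log n+\log\log U)\big)$$

*bits, on streams of any length whose final counts lie in $[-U,U]$, where $U\ge4$.*

**Proof.** Let $\tau$ be the number of tests; we may assume $\tau\le n$. Choose a random prime among the first $\lceil(2\tau/\delta)\log U\rceil$ primes above $2\tau/\delta$. Use one pass per round. For each test, keep a uniformly random linear combination of the tested counts modulo this prime.

A nonzero count has at most $\log U$ prime factors. So each test of the error-free execution is answered wrongly with probability at most $\delta/\tau$. Each test takes $O(\log\tau+\log\log U)$ bits. □

This implementation works for any algorithm that makes zero tests. Up to an arbitrarily small change in error, a support problem therefore has polylogarithmic passes and space on all polynomial-length streams if and only if it can be solved by polylogarithmically many zero tests.

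### 6.2 Tolerant Testing of Arbitrary Properties

Let $\mathcal P\subseteq\{1,\dots,U\}^n$ be nonempty, and let $0<\epsilon\le1$. Consider estimating $\operatorname{dist}(x,\mathcal P)$ within $\epsilon n$ with probability $2/3$.

Let $S_r(\epsilon)$ be the least $s\ge\log n$ for which an $(r,s)$-algorithm does this on all strict streams of length at most $(nU)^C$. Counts outside $\{1,\dots,U\}$ are allowed, and are simply mismatches. Let $Q_r(\epsilon)$ be the least number of reads with which an $r$-round algorithm does it for all $x\in\mathbb Z^n$.

**Corollary 2.** *For every $\mathcal P$ and every $r$,*

$$Q_r(2\epsilon)=O\big(r^2S_r(\epsilon)/\epsilon\big),\qquad S_r(\epsilon)=O\big((Q_r(\epsilon)+1)\log(nU)\big).$$

**Proof.** Replacing out-of-range counts by 0 does not change the distance, so the tester may assume that $x\in\{0,\dots,U\}^n$. Reduce the error of the streaming algorithm to $1/6$ by taking a median. Apply Theorem 2(b) with $\delta=1/6$ and $\Delta=\epsilon n$, noting that a change to $\Delta$ counts moves the distance by at most $\Delta$.

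For the second bound, use one pass per round and one counter per read. □

### 6.3 Linear Constraints at Every Scale

Let $q$ be prime, let $\mathcal C\subseteq\mathbb F_q^n$ be a linear code, and let $|x|_{\mathcal C}$ be the Hamming distance from $x\bmod q$ to $\mathcal C$. Consider distinguishing $|x|_{\mathcal C}\le t$ from $|x|_{\mathcal C}\ge t'$ with probability $2/3$.

Let $S(t,t')\geq\log n$ be the one-pass space needed on streams of length at most $(nq)^C$. Let $\rho(t,t')$ be the infimum of $\max_i\Pr[i\text{ is read}]$ over one-round testers. The next result says that the space is essentially $t$ times this sampling rate.

**Corollary 3.** *For $0<\Delta\le t<t'\le n$,*

$$\Delta\,\rho(t-\Delta,t'+\Delta)=O\big(S(t,t')\big),\qquad S(t,t')=O\big((1+t\,\rho(t,t'))\log(nq)\big).$$

**Proof.** The first bound is Theorem 2(c), after reducing the error by repetition.

For the second, take a tester with error $1/10$ and rate $\rho=O(\rho(t,t')+1/t)$, and draw its set $T$. Let $\mathcal C_T$ be the projection of $\mathcal C$ onto $T$, and let $K=\lfloor10t\rho\rfloor$. Keep the inner products of $x_T$ with $\lceil\log_q(100(nq)^K)\rceil$ uniform vectors of $\mathcal C_T^\perp$.

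At the end, look for $e\in\mathbb F_q^T$ of weight at most $K$ with the same inner products. If there is none, answer "far." When $|x|_{\mathcal C}\le t$, this happens with probability at most $1/10$, by Markov's inequality.

There are at most $(nq)^K$ candidates for $e$. So, with probability $0.99$, every candidate that passes satisfies $x_T-e\in\mathcal C_T$. Run the tester on $e+c_T$ for a uniform $c\in\mathcal C$. This vector is distributed as $(x+c)_T$, and $|x+c|_{\mathcal C}=|x|_{\mathcal C}$. The total error is below $1/3$. □

### 6.4 Lower Bounds Against Many Passes

Theorem 2 converts query lower bounds into streaming lower bounds. As an example, we use Theorem 1 of Azarmehr, Behnezhad, Roghani, and Rubinstein [7]. It states that for every $\gamma>0$ there is an $\epsilon>0$ such that estimating the maximum matching size of a $V$-vertex graph within $\epsilon V$, with probability $2/3$, takes $\Omega(V^{2-\gamma})$ adjacency matrix queries.

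**Corollary 4.** *For every $\gamma>0$ there is an $\epsilon>0$ with the following property. If an $(r,s)$-algorithm estimates the maximum matching size of a $V$-vertex multigraph within $\epsilon V$, with probability $2/3$, on all strict streams of length at most $V^C$, then $rs=\Omega_\gamma(V^{1-\gamma})$.*

**Proof.** Let $2\epsilon$ be the accuracy that [7] provides for $\gamma/2$. Changing one multiplicity moves the matching size by at most 1. Reduce the error, and apply Theorem 2(a) with $n=\binom V2$, $U=1$, and $\Delta=\epsilon V$. This gives an estimate within $2\epsilon V$ from $O(r(s+\log V)V/\epsilon)$ queries. Hence $r(s+\log V)=\Omega_\gamma(V^{1-\gamma/2})$. □

This bound remains meaningful for polynomially many passes. Earlier bounds such as [6] hold even without deletions, but limit the number of passes to a function of $\epsilon$.

### 6.5 Limits of the Theorems

*Theorem 1 needs repeated items.* If all final counts are 0 or 1, then one bit computes the parity of $|x|_H$. Zero tests need $\Omega(n)$ queries for this. Indeed, two parties can answer a zero test on the union of their sets with two bits, and the parity of the union, with the parities of the two sets, gives their inner product modulo 2.

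*Theorem 1 needs extra rounds.* The spanning forest bounds of [2], [5] show that one pass cannot always be replaced by one round.

*Theorem 2 needs the factor $n/\Delta$.* A sketch of polylogarithmic size estimates the Hamming norm. Telling the zero vector from a random vector with $4\Delta$ ones takes $\Omega(n/\Delta)$ reads.

*Theorem 2 needs out-of-range counts.* Let $H$ be the orthogonal Hadamard matrix, let $f,g\in\{\pm1\}^n$, and put $\Phi=\langle Hf,g\rangle/n$. The $l_2$ sketch [4] of $Hf-g$ estimates $\Phi$ within any constant in $O(\log n)$ bits. Changing $\epsilon n$ signs moves $\Phi$ by $O(\sqrt\epsilon)$. Yet distinguishing $|\Phi|\le1/100$ from $\Phi\ge3/5$ takes $\Omega(\sqrt n/\log n)$ reads [1]. So the nearby vector $y$ cannot be required to stay in the range of $x$.

## 7 Concluding Remarks

For questions about the support of a turnstile stream with repeated items, zero tests can do whatever any algorithm can do, with a logarithmic factor more passes and a number of tests nearly linear in passes times space. For questions that tolerate arbitrary corruption of a constant fraction of the counts, sampling already suffices. In both cases, a lower bound on queries is now a lower bound for all multipass algorithms.

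Two questions remain. We do not know whether the factor $(rs)^\gamma$ in Theorem 1(a) can be made polylogarithmic while the streams keep polynomial length. Also, Fig. 1 samples from conditional distributions that may be hard to compute, and it would be useful to know when a fast streaming algorithm yields a fast query algorithm.
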